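# Tight Bounds for Best Heuristic Identification with Luby's Restarts

Claude

*Autonomous unpublished manuscript*

## Abstract

A constraint solver that restarts along Luby's sequence can use its short runs to learn which of $K$ branching heuristics deserves the long ones. Koriche, Lecoutre, Paparrizou and Wattez modeled this task as *non-stochastic best arm identification*. If rewards settle after $\tau$ runs, their guarantee takes effect after $(2\tau)^{O(\log^2 K)}$ runs. We reduce this number to $O(\tau+K)$, which is optimal, and then solve the problem under a weaker assumption: the $i$th heuristic need only lose to the best one on runs of equal cutoff at least $\kappa_i$, where $\kappa_2\ge\dots\ge\kappa_K$. For oblivious rewards, every choice of these parameters, and every error probability $\delta\in[0,1/4]$, the worst-case number of runs needed is

$$\Theta\Big(\tau+\max_i\, i\kappa_i+\sum_{2\le i\le\lceil\log_2(1/\delta)\rceil}\kappa_i\Big).$$

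Our algorithms know neither $\tau$ nor the $\kappa_i$, whereas the lower bound holds for learners that know both. In particular, randomization removes a factor of $\log K$ that deterministic learners cannot always avoid.

## 1 Introduction

The time that a backtracking solver spends on a constraint satisfaction problem depends heavily on its *variable ordering heuristic*, and no heuristic is best on all instances. Restarts offer a way of choosing one during the search. The solver abandons each run when a *cutoff* is reached, so it can try another heuristic on the next run and compare the progress made. This idea has led to bandit methods for constraint programming [Wattez *et al.*, 2020] and satisfiability [Cherif *et al.*, 2021]. The cutoffs are commonly taken from *Luby's sequence* $1,1,2,1,1,2,4,\dots$ [Luby *et al.*, 1993], whose first run with cutoff $2^l$ is called the *root* of layer $l$. We study the following question:

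*From which layer on can a learner play the best heuristic at the roots of Luby's sequence?*

Koriche *et al.* [2022] introduced this problem and proposed the *Adaptive Single Tournament* (AST) algorithm. For $K$ heuristics whose rewards are close to their limits after $\tau$ runs, their main result gives a layer of order $\log^2K\cdot\log(2\tau)$. We know of no later improvement. The closest general result is the analysis of *Successive Halving* [Karnin *et al.*, 2013] by Jamieson and Talwalkar [2016], which pays a factor of $\log K$ for its successive rounds. There, as in multi-fidelity bandits [Kandasamy *et al.*, 2016; Poiani *et al.*, 2024], the learner decides how much effort each evaluation receives. Here the restart scheme dictates both the efforts and their order.

We first show that, under the assumption of Koriche *et al.*, layer $\log_2\max\{\tau,2K\}$ suffices. This is within two layers of the deterministic optimum. Their assumption, however, requires that even the shortest runs eventually identify the best heuristic. Our main result removes this requirement by letting each suboptimal heuristic look better than the best one below some unknown cutoff. For every list of such cutoffs and every error probability in $[0,1/4]$, we determine the optimal layer against oblivious rewards, up to an absolute additive constant.

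Our algorithms build on known ideas. Promoting an arm before its round is complete comes from asynchronous Successive Halving [Li *et al.*, 2020]. Random groups have been used for selection with imprecise comparisons [Ajtai *et al.*, 2016], and making a tournament's error probabilities summable over its rounds goes back at least to Feige *et al.* [1994]. What we add is a schedule in which all rounds advance together on Luby's sequence, its analysis, and matching lower bounds.

Section 2 describes the setting. Section 3 presents the algorithms, Section 4 establishes their optimality, and Section 5 lists open questions. All proofs are in the appendix.

## 2 Best Arm Identification

We write $[K]=\{1,\dots,K\}$, with $K\ge2$, and $\log$ for $\log_2$. Luby's sequence is the concatenation of *blocks* $s=1,2,\dots$, where block $s$ is $(1,2,4,\dots,2^v)$ and $2^v$ is the largest power of two dividing $s$. Let $\sigma(t)$ be the cutoff of run $t$. A run with cutoff $2^j$ belongs to *layer* $j$, and the runs of layer $0$ are *leaves*. Thus block $s$ contains a run of layer $j$ exactly when $2^j$ divides $s$.

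The root $t_l=2^{l+1}-1$ ends block $2^l$. For $l\ge1$, *epoch* $l$ consists of blocks $2^{l-1}+1,\dots,2^l$, that is, of runs $2^l,\dots,t_l$.

On each run, the learner selects an arm (a heuristic), plays it for $m\ge 1$ trials, and keeps the last reward. The environment is *oblivious*: the reward $r_i(u)\in[0,1]$ of arm $i$ at trial $u$ is fixed in advance. The reward of arm $i$ at run $t$ is then $x_i(t)=r_i(mt)$.

Koriche *et al.* [2022] assume that the rewards converge to limits $\nu_1>\nu_2\ge\dots\ge\nu_K$. Let $R$ be the first trial from which $|r_i(u)-\nu_i|<(\nu_1-\nu_2)/2$ always holds for all arms.[^1] Their Proposition 3 states that AST plays arm 1 at $t_l$ whenever

$$l\ \ge\ 1+\frac{\lceil\log K\rceil^2}{2}\,(2+\log q),\qquad q=\Big\lfloor\frac{1+R}{m}\Big\rfloor. \tag{1}$$

[^1]: Their definition uses a weak inequality. Ties must be excluded in some way, since otherwise two arms could both return $(\nu_1+\nu_2)/2$ for an arbitrarily long time.

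We work with a weaker assumption. A *profile* $(\tau;\kappa_2,\dots,\kappa_K)$ consists of a positive integer $\tau$ and powers of two $\kappa_2\ge\dots\ge\kappa_K\ge1$. An environment *fits* this profile if its arms can be numbered so that, for every $i\ge2$,

$$x_1(t)>x_i(t')\quad\text{whenever } t,t'\ge\tau \text{ and } \sigma(t)=\sigma(t')\ge\kappa_i. \tag{2}$$

Arm 1 is then the *best arm*. The numbering is hidden from the learner. Condition (2) requires no convergence and never compares runs of different cutoffs. This suits rewards such as the pruned tree size [Wattez *et al.*, 2020], which depend on the length of the run.

A profile is *flat* if every $\kappa_i$ equals 1. Each environment of Koriche *et al.* fits the flat profile with $\tau=\lceil R/m\rceil$. It may also fit other profiles with a much smaller $\tau$, and our upper bounds hold for all of them at once. AST cannot take advantage of these other profiles, although on flat ones it is better than (1) suggests.

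**Proposition 1.** *On a flat profile, AST plays the best arm at $t_l$ whenever $2^l\ge\max\{\tau+1,4K\}$. On the other hand, for every $T$ there is a convergent two-armed environment fitting $(1;2)$ on which AST fails at all roots $t_l\le T$ with $l\ge1$.*

We measure the difficulty of a profile by

$$H=\max_{2\le i\le K} i\kappa_i\qquad\text{and}\qquad S(n)=\sum_{2\le i\le\min\{n,K\}}\kappa_i .$$

Note that $H\ge K$. Since $\kappa_i\le H/i$, every integer $n\ge1$ satisfies

$$S(2n)\le S(n)+H,\qquad S(n)\le H\ln\min\{n,K\}. \tag{3}$$

For an error probability $\delta\in[0,1/4]$, let $\lambda=\lceil\log(1/\delta)\rceil$, with $\lambda=\infty$ if $\delta=0$. The *complexity* of the profile is

$$C_\delta=\tau+H+S(\lambda).$$

## 3 Best Heuristic Identification

How can the best arm reach the root if it may lose on short runs? We first give a deterministic method that never discards an arm, and then accelerate it by a random qualifying stage.

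Both methods start afresh in each epoch and leave some runs *idle*. Idle leaves play the arms in cyclic order, and the other idle runs play the arm selected at the previous root. Rewards of idle runs are ignored.

### 3.1 Climbing a Ladder

The *Adaptive Ladder Tournament* (ALT) keeps one queue per layer. The arms in $Q_j$ are waiting for a run of layer $j$. For $j\ge1$, they are ranked by their *score*, which is the reward they obtained at layer $j-1$. Ties are broken arbitrarily.

**Algorithm 1: Adaptive Ladder Tournament (ALT)**

```
Input: the arms [K]
Play any arm at run 1
for each epoch l = 1, 2, ... do
    Set Q_0 = [K] and empty all other queues
    for each run of the epoch, of layer j, do Climb(j)

Climb(j):
    if Q_j is empty then leave the run idle
    else
        Remove from Q_j an arm of highest score (any arm if j = 0)
        Play it, record the reward as its score, and add it to Q_{j+1}
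```

Arm $i$ can overtake the best arm at most once per layer, and only on layers with cutoff at most $\kappa_i$. The delay that it causes is therefore a geometric sum. Let

$$L=\kappa_2+\sum_{i=2}^K(2\kappa_i-1).$$

We have $L\le3S(K)$, and $L=K$ on flat profiles.

**Proposition 2.** *On any environment fitting the profile, ALT plays the best arm at $t_l$ whenever $2^l\ge\max\{\tau,2L\}$. In particular, under the assumption of Koriche et al., it suffices that*

$$l\ \ge\ \log\max\{\lceil R/m\rceil,\ 2K\}. \tag{4}$$

On the two-armed environments of Proposition 1, ALT is thus correct from layer 4 on, whatever the value of $T$.

### 3.2 Seeding the Ladder

ALT is slow when the best arm stays behind its rivals on many successive layers. We prevent this by spreading the rivals at random over many groups. Early groups then occupy short time windows, so the rounds of the tournament can overlap.

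Fix a power of two $k\ge4$. Let $D\ge0$ be the least integer such that $K'=4k\cdot4^D$ is at least $K$. In epoch $l$, put $M=2^{l-3}$ and suppose that $M\ge K'$. Number the blocks of the epoch from $1$ to $4M$.

For each *depth* $d\in\{0,\dots,D\}$ and each $p\in[2^d]$, *group* $(d,p)$ has $4k2^d$ seats. Its cutoff and its window of blocks are

$$c_d=\frac{M}{4k\,4^d},\qquad W_{d,p}=\Big\{s:\ \frac{(p+1)M}{2^d}<s\le\frac{(p+2)M}{2^d}\Big\}.$$

The groups of depth $D$ have $K'$ seats in total. The *Seeded Ladder Tournament* (SLT) starts from these groups and works towards depth $0$. An arm that fails to qualify stays in its queue and takes part in the final climb.

**Algorithm 2: Seeded Ladder Tournament (SLT)**

```
Input: the arms [K], a power of two k >= 4
Play any arm at run 1
for each epoch l = 1, 2, ..., with M = 2^(l-3), do
    if K <= k or M < K' then play the epoch as ALT does
    else
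        Set Q_0 = [K] and empty all other queues
        Seat the arms at depth D by a uniformly random injection
        // First 3M blocks; runs that no group uses are idle
        for each group (d,p), during its window, do
            Play each member once at cutoff c_d = 2^j, record the
              reward as its score, and move it to Q_{j+1}
            if d >= 1 then send the k*2^d members of highest score
              (all of them, if fewer) to group (d-1, ceil(p/2))
        // Last M blocks
        for each run, of layer j, do Climb(j)
```

**Proposition 3.** *On any oblivious environment fitting the profile, SLT plays the best arm at $t_l$*

1. *with certainty, whenever $2^l\ge\max\{\tau,8L\}$;*
2. *with probability at least $1-\delta$, for any $\delta\in(0,1/4]$, whenever*

$$2^l\ge\max\{\tau,\ 64H,\ 24\,S(N)\},\qquad N=\max\{k,\lambda^2/k\}.$$

The first guarantee shows that SLT makes no error on flat profiles once $2^l\ge\max\{\tau,8K\}$.

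## 4 Optimality

### 4.1 Main Result

Given $\delta$, we use ALT if $\delta=0$. Otherwise we use SLT, with $k$ the least power of two that is at least $\max\{4,\lambda\}$. This learner does not depend on the profile.

**Proposition 4.** *Fix any profile and any $\delta\in[0,1/4]$.*

1. *If $l\ge\log C_\delta+6$, then on every oblivious environment fitting the profile, the above learner plays the best arm at $t_l$ with probability at least $1-\delta$.*
2. *If $l\le\log C_\delta-4$, then every learner fails at $t_l$ with probability greater than $\delta$ on some convergent oblivious environment fitting the profile. This holds even for randomized learners that know the profile, $\delta$ and $l$.*
3. *If the profile is flat and $2^{l+1}<\tau+K$, then every deterministic learner fails at $t_l$ on some such environment.*

Since $t_l=2^{l+1}-1$, the optimal number of runs is $\Theta(C_\delta)$ for every profile, with absolute constants.

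### 4.2 Comparisons

**The bound for AST.** Suppose that $K\ge3$ and $q\ge1$. Since $\lceil R/m\rceil\le2q$, the threshold (4) is strictly smaller than (1). The number of runs drops from order $(4q)^{\lceil\log K\rceil^2/2}$ to $O(q+K)$. By Proposition 4(3), the new threshold is within two layers of the deterministic optimum. For $K=2$ and large $q$, formula (1) falls below that lower bound, so it cannot hold as printed in this case.

**Successive Halving.** Jamieson and Talwalkar [2016] bound a freely allocated budget, so their theorem concerns a different resource. Their method can be carried over by giving each of the $\lceil\log K\rceil$ rounds an equal share of an epoch. A round with $n$ survivors needs a cutoff of order $H/n$, and hence $O(H)$ blocks. This gives $O(\tau+H\log K)$ runs. By (3), $C_\delta$ is never of larger order, and for constant $\delta>0$ it is $O(\tau+H)$.

**Randomization.** Take $\tau=1$ and $\kappa_i=2^{A-\lceil\log i\rceil}$, for an integer $A\ge\log K$. Then $H=2^A$ and $S(\lambda)\ge\frac H2\lfloor\log\min\{K,\lambda\}\rfloor$. The optimal number of runs is therefore

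$$\Theta\big(H\log\min\{K,\ \log(1/\delta)\}\big).$$

Every deterministic learner needs order $H\log K$ runs on this profile, whereas $O(H)$ runs suffice for constant error probability.

This rate can be reached without knowing $\delta$. With the fixed choice $k=4$ we have $N\le\lambda^2$. Proposition 3 and (3) then give $O(\tau+H\log\min\{K,\lambda\})$ runs, for all profiles and all $\delta\in[0,1/4]$ simultaneously.

**Rewards indexed by plays.** In the model of Jamieson and Talwalkar, an arm's reward depends on how often that arm has been played. Suppose that each arm is within less than $(\nu_1-\nu_2)/2$ of its limit after $\tau$ of its own runs. If $2^l\ge4K(\tau+1)$, then epoch $l-1$ of ALT has at least $K\tau$ idle leaves, so all arms have settled before epoch $l$. The proof of Proposition 2 for flat profiles then applies. Hence layer $2+\log(K(\tau+1))$ suffices in that model too. We make no optimality claim there.

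## 5 Conclusion

We have determined, up to an additive constant, the layer of Luby's sequence from which the best heuristic can be played at the roots. The result covers oblivious rewards, every profile, and every error probability in $[0,1/4]$.

Three questions remain. First, SLT uses $\delta$ to match $C_\delta$ on every profile, and we do not know whether one learner can do so for all $\delta$ at once. Second, our schedule relies on the regular spacing of Luby's layers, and other restart schemes may call for other complexity measures. Finally, this study is theoretical, and the two algorithms have yet to be tested in a solver.

## Appendix: Proofs

### A.1 Proof of Proposition 1

If $2^l\ge\tau+1$, then $t_{l-1}\ge\tau$. So every comparison that AST makes in epoch $l$ involves two rewards of equal cutoff observed from run $\tau$ on. The epoch has $2^{l-1}\ge2K$ leaves, which include a complete pass over the arms. Thus arm 1 is played at one of these leaves. By (2), it is selected at every node from that leaf to the root.

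For the second claim, let arm 1 always return $1/2$. Let arm 2 return $1$ at the leaves $t\le T$, and $0$ at all other runs. This environment converges and fits $(1;2)$. Each pair of sibling leaves contains both arms. Up to run $T$, arm 2 is therefore selected at every run of layer 1, and hence at all higher layers. ∎

### A.2 Proof of Proposition 2

**Lemma 1.** *Let $2^l\ge\tau$, and let $M\le2^{l-1}$ be a power of two. Suppose that Climb is applied throughout the last $M$ blocks of epoch $l$. Suppose also that, when these blocks begin, arm 1 is in $Q_a$ with $a\le l$, and each score in each $Q_j$ with $j\ge1$ was observed at layer $j-1$ during this epoch. If*

$$M\ \ge\ \kappa_2+\sum_{i\ge2:\ \kappa_i\ge2^a}(2\kappa_i-1),$$

*then arm 1 is played at $t_l$.*

*Proof.* For the analysis, let the climb continue past $t_l$ without resetting the queues. For $j\ge a$, let $s_j$ be the block in which arm 1 leaves $Q_j$, counted from the start of Luby's sequence. Put $b=2^l-M$ and $s_{a-1}=b+1$. It suffices to prove that $s_l\le2^l$.

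Let $n_j$ be the number of arms $i\ge2$ with $\kappa_i\ge2^j$. Any arm $i\ge 2$ that leaves $Q_j$ while arm 1 waits there satisfies $\kappa_i\ge2^j$. This is trivial for $j=0$. For $j\ge1$, an arm with $\kappa_i\le2^{j-1}$ has a strictly lower score than arm 1, by (2). Each arm leaves $Q_j$ at most once, so arm 1 misses at most $n_j$ runs of layer $j$. Hence

$$s_j\ \le\ 2^j\lceil s_{j-1}/2^j\rceil+n_j2^j. \tag{5}$$

Write $\kappa_2=2^J$, and suppose first that $a\le J$. Since $\kappa_2\le M$, the number $b$ is a multiple of $2^a$, so $s_a\le b+2^a+n_a2^a$. For $j>a$, the number $s_{j-1}$ is a multiple of $2^{j-1}$, so the rounding in (5) adds at most $2^{j-1}$. Summing up to $J$ gives

$$s_J\ \le\ b+2^J+\sum_{j=a}^Jn_j2^j\ \le\ b+\kappa_2+\sum_{i\ge2:\ \kappa_i\ge2^a}(2\kappa_i-1)\ \le\ 2^l.$$

For $J<j\le l$ we have $n_j=0$, so (5) shows that $s_{j-1}\le2^l$ implies $s_j\le2^l$. This last step also settles the case $a>J$, because $s_{a-1}\le2^l$. ∎

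Proposition 2 is the case $a=0$ and $M=2^{l-1}$. ∎

### A.3 Proof of Proposition 3

*The schedule is feasible.* Since $M\ge K'$, each $c_d$ is a power of two with $1\le c_d\le M$. The window $W_{d,p}$ has $M/2^d=4k2^dc_d$ blocks, so it contains exactly one run of cutoff $c_d$ per seat. Groups of equal depth have disjoint windows, and groups of different depths use different cutoffs. Thus no run is claimed twice. All windows end by block $3M$.

Group $(d-1,p)$ receives at most $2k2^d=4k2^{d-1}$ arms, from groups $(d,2p-1)$ and $(d,2p)$. Their windows end by block $(2p+2)M/2^d=(p+1)M/2^{d-1}$, before its own window begins. Finally, after block $3M$ the queues satisfy the hypothesis of Lemma 1 on scores.

*Part 1.* If the epoch is played as in ALT, apply Proposition 2. Otherwise $M\ge L$, so Lemma 1 applies whichever queue contains arm 1.

*Part 2.* If $K\le k$, then $S(N)=S(K)$ and Part 1 applies. So let $K>k$. The minimality of $D$ gives $K'<4K$. Since $M\ge8H\ge8K$, the group stage takes place.

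Let $G_d=\{i\ge2:\kappa_i\ge2c_d\}$ and $g_d=|G_d|$. These sets do not depend on the seating. If $g_d\ge1$, then $2c_d(g_d+1)\le H$, and therefore

$$g_d+1\ \le\ \frac{2k4^dH}{M}\ \le\ k4^{d-1}. \tag{6}$$

The bound $g_d+1\le k4^{d-1}$ also holds if $g_d=0$, because $k\ge4$.

Fix $d\ge1$ and put $b=k2^d$. The $K'$ initial seats split into $2^d$ equal *sections*, each of which feeds one group of depth $d$. Suppose that arm 1 reaches depth $d$ and fails to qualify there. Then at least $b$ other members of its group have a score at least as high as its own. By (2), they all belong to $G_d$, and they were all seated in the section of arm 1.

Given the seat of arm 1, any $b$ specified other arms all fall in its section with probability at most $2^{-db}$. Indeed, the fraction of the free seats that lie in this section is at most $2^{-d}$, and it decreases as the section fills. By (6) and the inequality $(e/4)^2<1/2$, the probability that arm 1 fails to qualify at depth $d$ is at most

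$$\binom{g_d}{b}2^{-db}\ \le\ \Big(\frac{e\,g_d}{b\,2^d}\Big)^b\ \le\ (e/4)^b\ \le\ 2^{-k2^{d-1}}.$$

Let $d^*\ge1$ be the least integer with $k2^{d^*}\ge\lambda+1$. The probability that arm 1 fails to qualify at some depth $d>d^*$ is at most

$$\sum_{d>d^*}2^{-k2^{d-1}}\ \le\ 2\cdot2^{-k2^{d^*}}\ \le\ 2^{-\lambda}\ \le\ \delta.$$

Outside this event, the last group of arm 1 has some depth $d\le d^*$, and arm 1 starts the climb in the queue $Q_a$ with $2^a=2c_d$.

We have $k4^{d^*-1}\le N$. This is clear if $d^*=1$, and otherwise it follows from $k2^{d^*-1}\le\lambda$. So $g_d+1\le N$ by (6), and

$$\kappa_2+\sum_{i\in G_d}(2\kappa_i-1)\ \le\ 3S(N)\ \le\ M.$$

Lemma 1 completes the proof. ∎

### A.4 Proof of Proposition 4

*Part 1.* For $\delta=0$, apply Proposition 2 with $2L\le6S(K)$. For $\delta>0$ we have $\lambda\le k\le2\lambda$. Thus $N=k$, and $S(N)\le S(\lambda)+H$ by (3). The condition $2^l\ge64C_\delta$ therefore implies that of Proposition 3(2).

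*The hard environments.* Fix $l$. Give one arm the *threshold* $\infty$, and give each other arm a finite threshold. An arm with threshold $\theta$ returns $0$ at run $t$ if $t\ge\tau$ and $\sigma(t)\ge\theta$, and returns $1$ otherwise. It returns the same value on all $m$ trials of the run.

From run $\max\{\tau,t_l\}$ on, we let all arms of finite threshold return $0$. This makes the rewards converge and does not affect the choice made at $t_l$. The environment fits the profile if its finite thresholds, in non-increasing order, are at most $\kappa_2,\dots,\kappa_K$.

For $2\le n\le K$, fix $n$ arms, called *candidates*, and give threshold 1 to all other arms. For powers of two $\theta_1\le\dots\le\theta_{n-1}$, let $\mathcal F(\theta)$ be the family of environments obtained by assigning $\theta_1,\dots,\theta_{n-1},\infty$ to the candidates in all possible ways.

**Lemma 2.** *Suppose that a deterministic learner is correct at $t_l$ on all of $\mathcal F(\theta)$. Then there are runs $\tau\le u_1<\dots<u_{n-1}<t_l$ with $\sigma(u_p)\ge\theta_p$ for all $p$. Moreover, $\sum_p\theta_p\le4\cdot2^l$.*

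*Proof.* We assign the thresholds while the learner plays. Suppose that $\theta_1,\dots,\theta_{p-1}$ have been assigned, and that the learner plays an unassigned candidate at a run $t<t_l$. If $t\ge\tau$ and $\sigma(t)\ge\theta_p$, we give this arm the threshold $\theta_p$, answer $0$, and set $u_p=t$. Otherwise we answer $1$. This answer is consistent with every threshold still available, since all of them are at least $\theta_p$. Arms that already have a threshold answer according to it. We stop if $u_{n-1}$ is defined.

If $u_{n-1}$ is still undefined at $t_l$, then at least two candidates are unassigned. Give $\infty$ to one that the learner does not play at $t_l$, and assign the remaining thresholds arbitrarily. The learner fails on this member of $\mathcal F(\theta)$, which is a contradiction.

For the sum, note that all runs before $t_l$ have layer less than $l$. For each value $2^j$ among the $\theta_p$, let $y_j$ and $z_j$ be the first and last blocks containing a run $u_p$ with $\theta_p=2^j$. The thresholds are non-decreasing, so $z_j\le y_{j'}$ for $j<j'$. Hence $\sum_j(z_j-y_j)\le2^l$.

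Blocks $y_j,\dots,z_j$ contain at most $(z_j-y_j)/2^h+1$ runs of layer $h$. Summing over $j\le h<l$ shows that at most $2(z_j-y_j)/2^j+(l-j)$ of the thresholds equal $2^j$. Therefore

$$\sum_p\theta_p\ \le\ 2\sum_j(z_j-y_j)+\sum_{j=0}^{l-1}(l-j)2^j\ \le\ 4\cdot2^l.\qquad∎$$

*Part 3.* Apply Lemma 2 with $n=K$ and all $\theta_p=1$. A learner that is always correct must have $t_l-\tau\ge K-1$, that is, $2^{l+1}\ge\tau+K$.

*Part 2.* Suppose that a learner fails at $t_l$ with probability at most $\delta$ on every hard environment fitting the profile. We bound the three terms of $C_\delta$ in turn.

(a) If $t_l\le\tau$, all rewards before $t_l$ equal 1. Some arm is then played at $t_l$ with probability at most $1/2$, and it may be the best one. So $\tau<t_l<2\cdot2^l$.

(b) Choose $n$ with $n\kappa_n=H$, and take all $\theta_p=\kappa_n$. The family $\mathcal F(\theta)$ has $n$ members, all of which fit the profile. Let $w$ be the number of runs before $t_l$ with cutoff at least $\kappa_n$.

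Fix the learner's random bits, and run it on the reference rewards in which all $n$ candidates have threshold $\kappa_n$. Suppose that some candidate is played neither on these $w$ runs nor at $t_l$. Making it the best arm leaves the execution unchanged, and the learner then fails. So the learner is correct on at most $w+1$ members of the family.

Averaging over the random bits gives $w+1\ge3n/4$. In particular $w\ge1$, so $\kappa_n<2^l$ and

$$w+1=\sum_{h=\log\kappa_n}^{l}2^{l-h}<\frac{2^{l+1}}{\kappa_n}.$$

It follows that $H<\frac83\cdot2^l$.

(c) Now let $n=2^A$ be the largest power of two not exceeding $\min\{K,1+\lambda/2\}$. Since $\lambda\ge2$, we have $A\ge1$. Let $\theta$ consist of $2^{a-1}$ copies of $\kappa_{2^a}$ for each $a\in[A]$. All members of $\mathcal F(\theta)$ fit the profile, because $\kappa_{2^a}\le\kappa_i$ for $2^{a-1}<i\le2^a$.

A member is specified by halving the set of candidates $A$ times. Hence, for $\delta>0$,

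$$|\mathcal F(\theta)|\ \le\ \prod_{a=1}^A\binom{2^a}{2^{a-1}}\ \le\ \prod_{a=1}^A2^{2^a-1}\ =\ 2^{2n-2-A}\ \le\ 2^{\lambda-1}\ <\ 1/\delta.$$

Thus $\delta\,|\mathcal F(\theta)|<1$, which also holds for $\delta=0$. By the union bound, some choice of random bits makes the learner correct on the whole family. Lemma 2 then gives

$$S(2n-1)\ \le\ \sum_{a=1}^A2^a\kappa_{2^a}\ =\ 2\sum_p\theta_p\ \le\ 8\cdot2^l.$$

The maximality of $n$ implies that $\min\{K,\lambda\}\le4n-2$. By (3),

$$S(\lambda)\le S(4n-2)\le8\cdot2^l+H.$$

Adding the three bounds yields

$$C_\delta<\Big(2+\frac83+8+\frac83\Big)2^l<16\cdot2^l,$$

so $l>\log C_\delta-4$. ∎
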